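# An Unknown Prior Costs Θ(T^{2/3}) Labels in Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transfer learning model of Yang, Hanneke and Carbonell, in which $T$ targets are drawn from an unknown prior on a VC class and each must be learned to expected error $\varepsilon$. They showed that, for priors in a known totally bounded family, the average number of labels per task is asymptotically close to that of a learner who knows the prior. We remove the assumption on the prior and determine the optimal rate. Our algorithm requests only $O(T^{2/3})$ more labels in total than the best learner that knows the prior, meets the same accuracy, and has any given finite number of unlabeled examples per task. A matching lower bound holds for every class with at least three concepts, so the exponent does not depend on the VC dimension. Against learners with unlimited unlabeled data, the average label count converges to the exact optimum for every prior, and in general no uniform rate is possible. The main tool is a procedure that returns an unbiased, finite-variance estimate of any target in a class of VC dimension $d$, using $O(d\log(2d))$ label requests in expectation.

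## 1 Introduction

A system that solves many related learning problems should need fewer labels as it goes. Consider a mail provider that trains a filter for each new user. If it knew how preferences are distributed among its users, it could choose the most revealing messages to ask about, and it could tell when to stop asking. In practice this distribution must be inferred from earlier users, and the questions that reveal it may be of no use to the users who answer them. It is natural to ask how many labels are lost, over the life of the system, because the distribution was not known at the start.

Yang, Hanneke and Carbonell [YHC13] formalized this situation by drawing the targets independently from a prior $\pi$ on a class of VC dimension $d$. Their transfer theorem (Theorem 3 there) assumes that $\pi$ belongs to a known family that is totally bounded in total variation. It bounds the limiting average number of labels per task by $d$ plus the sample complexity, at accuracy $\varepsilon/4$, of a given algorithm with access to $\pi$. It gives no rate in the number $T$ of tasks. The proof estimates $\pi$ in total variation, and the rates later found for that problem deteriorate with $d$, even for smooth priors [YHC15].

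We show that transfer does not suffer from this deterioration. Let $\mathrm{OPT}_M(\varepsilon,\pi)$ be the least expected number of labels with which a learner that knows $\pi$, and has $M$ unlabeled examples, can reach expected error $\varepsilon$. We give an algorithm that knows nothing about $\pi$, has expected error at most $\varepsilon$ on every task, and requests a total of $S_T$ labels, where

$$\mathbb E[S_T]\le T\cdot \mathrm{OPT}_M(\varepsilon,\pi)+O(T^{2/3}).$$

The constant is explicit and depends only on $d$, $M$ and $\varepsilon$. The order $T^{2/3}$ is optimal for every class with at least three concepts.

### 1.1 Unbiased Estimates from Active Learning

The obstacle to such a bound is that earlier targets are never observed. Replacing them by learned classifiers introduces an error that does not average out across tasks. Making this error small enough requires more and more labels per task.

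We use active learning to remove the bias instead. With a constant expected number of requests, we produce a real-valued random function whose mean is *exactly* the target and whose variance is bounded. One such function is a poor classifier. Averages of their products, however, estimate the finite-dimensional marginals of the prior at the parametric rate, and these marginals determine the performance of every learner with finitely many unlabeled examples.

### 1.2 Outline of the paper

Section 2 gives the definitions and discusses earlier work. Section 3 constructs the unbiased estimates. Section 4 proves the transfer theorem and the lower bounds. Section 5 applies the same estimates to sequences of targets that are not random.

## 2 Definitions and Related Work

Let $\mathcal X$ be a standard Borel space with a data distribution $\mathcal D$. Let $\mathbb C$ be a class of classifiers $\mathcal X\to\{-1,+1\}$ of VC dimension $d$, with $1\le d<\infty$, and write $\rho(h,g)=\mathcal D(h\ne g)$. For $x\in\mathcal X^k$, let $h(x)$ denote the vector of labels. We make the customary measurability assumptions: $(h,x)\mapsto h(x)$ is measurable, and so is each set

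$$\Omega_k=\{(x,h(x)):x\in\mathcal X^k,\ h\in\mathbb C\}.$$

A *prior* is any distribution on $\mathbb C$. As in [YHC13], algorithms may depend on $\mathbb C$ and $\mathcal D$.

A *task* consists of a target $h^*\sim\pi$ and an independent pool $X_1,X_2,\ldots$ of i.i.d. points from $\mathcal D$. A *learner* $A$ is a possibly randomized procedure that sees the pool and sequentially requests labels $h^*(X_i)$, never repeating an index. It then returns a classifier $\hat h$, not necessarily in $\mathbb C$. Let $N_\pi(A)$ be its expected number of requests, and let $\mathrm{er}_\pi(A)=\mathbb E\rho(\hat h,h^*)$. The learner has *range* $M$ if it looks only at $X_1,\ldots,X_M$. For $\varepsilon\in(0,1)$ and $M\le\infty$, define

$$\mathrm{OPT}_M(\varepsilon,\pi)=\inf\{N_\pi(A): A\text{ has range }M,\ \mathrm{er}_\pi(A)\le\varepsilon\},$$

and abbreviate $\mathrm{OPT}=\mathrm{OPT}_\infty$. The learners in this infimum may be tailored to $\pi$.

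A *transfer algorithm* receives $T$ and $\varepsilon$ and solves $T$ independent tasks in order, each with its own infinite pool. It may use what it saw in earlier tasks, but it cannot request further labels from them. It is *correct* if $\mathbb E\rho(\hat h_t,h_t^*)\le\varepsilon$ for every $t\le T$ and **every** prior. Its total number of requests is $S_T$.

We use two classical facts.

- The one-inclusion predictor trained on $m$ random labeled examples has expected error at most $d/(m+1)$ for every target [HLW94]. We fix $m=\lceil 2d/\varepsilon\rceil$ and call this learner $A_0$. Its expected error is at most $\varepsilon/2$.
- The class $\mathbb C$ realizes at most $\Phi_k=\sum_{j\le d}\binom kj$ labelings of any $k$ points [Sau72].

Finally, let $L$ be the least positive integer with

$$(8eL^2)^d<(4/3)^L. \tag{1}$$

Then $L=O(d\log(2d))$.

### 2.1 Relation to Existing Theoretical Work on Transfer Learning

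The closest result is the transfer theorem of [YHC13]. Its authors remark that the additive $d$ can be removed by ending the estimation after $o(T)$ tasks, and that $\varepsilon/4$ can be replaced by $\varepsilon$ under a continuity condition. These refinements remain asymptotic and still require the known totally bounded family. The sequel [YHC15] bounds the minimax rate for estimating a smooth prior from $d$ examples per task. In both its upper and lower bounds, the exponent tends to zero as $d$ grows. Baxter [Bax97, Bax00] and Aliakbarpour et al. [ABB+24] study passive transfer through a hyper-prior, a choice of hypothesis space, or a shared representation.

Our algorithm differs from that of [YHC13] in how it spends its extra labels. Theirs uses $d$ per task for estimation. Ours uses a larger number, bounded only in expectation, on $O(T^{2/3})$ of the tasks. Neither algorithm is claimed to be computationally efficient.

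Several ingredients come from other settings. Shattering probabilities were used for active learning by Hanneke [Han12], and for prediction with abstention by Goel et al. [GHMS23]. Lemma 1 below is, up to normalization, the known-distribution potential argument of Blanchard et al. [BEG+26]. We include its proof for completeness.

Removing bias by random continuation is a standard simulation technique [RG15], related to multilevel Monte Carlo [Gil08]. It requires that $\sum_\ell\sqrt{\text{variance}_\ell\cdot\text{cost}_\ell}$ converge. The usual VC bound gives variance of order $d2^{-\ell}$ at cost $2^\ell$, for which the series diverges. The recursion in Lemma 2 overcomes this, and to our knowledge it is new. It uses Haldane's device of estimating a reciprocal probability by a waiting time [Hal45].

The exponent $2/3$ is familiar from partial monitoring [CLS06]. Our balance between exploration and exploitation, and the two-point argument in Theorem 3, follow the pattern of that literature.

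## 3 Estimating the Marginals of the Prior

Let $\mu_k$ be the product of $\mathcal D^k$ and counting measure on $\{-1,+1\}^k$, restricted to $\Omega_k$. Its total mass is at most $\Phi_k$. Let $\mathcal H_k=L^2(\mu_k)$, a separable Hilbert space, and define

$$q_h(x,y)=\mathbb 1[h(x)=y],\qquad q_\pi=\mathbb E_{h\sim\pi}\,q_h.$$

Then $\|q_h\|_2=1$, and $q_\pi$ is the density of the first $k$ labeled examples of a task.

As an example, suppose the target is an interval of small unknown width $p$. One random label finds the interval with probability $p$. When this happens we can afford about $1/p$ further labels, which is enough to estimate both the interval and $1/p$. Weighting the estimated interval by $1/p$ compensates for the runs in which it was missed. The second moment is of order $p\cdot p^{-2}\cdot p=1$, whatever the value of $p$. The following theorem rests on an exact version of this idea for every VC class.

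**Theorem 1.** *For every $k\in\mathbb N$ there is a procedure that, on a task with any target $h\in\mathbb C$, requests at most $68L^2k^2$ labels in expectation and returns $Q\in\mathcal H_k$ with*

$$\mathbb E\,Q=q_h,\qquad \mathbb E\|Q\|_2^2\le2 .$$

*Consequently, for every prior $\pi$, the average $\hat q_n$ of its outputs on $n$ independent tasks satisfies*

$$\mathbb E\|\hat q_n-q_\pi\|_1\le\sqrt{2\Phi_k/n}.$$

The proof uses two lemmas. Lemma 1 supplies a predictor that abstains on a small set and can be corrected only a bounded number of times outside it. Lemma 2 turns this predictor into an unbiased estimate of the target.

A *version space* $V$ is the set of classifiers in $\mathbb C$ consistent with finitely many labeled points. Write $V_{x,y}=\{h\in V:h(x)=y\}$.

**Lemma 1** (cf. [BEG+26])**.** *Let $P$ be a distribution on $\mathcal X$. To each nonempty version space $V$ one can assign a classifier $g$, a set $U$ with $P(U)\le 1/(4L^2)$, and a rank $r_P(V)\in\{1,\ldots,L\}$, such that whenever $h\in V$, $x\notin U$ and $h(x)\ne g(x)$,*

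$$r_P(V_{x,h(x)})\le r_P(V)-1.$$

*Proof.* Let $s_j(V)$ be the probability that $V$ shatters $j$ independent points from $P$, with $s_0(V)=\mathbb 1[V\neq\emptyset]$. Put $\beta=8dL^2$ and

$$Z(V)=\sum_{j=0}^d\frac{\beta^j}{j!}s_j(V).$$

For nonempty $V$, (1) gives $1\le Z(V)\le(e\beta/d)^d<(4/3)^L$. Let $r_P(V)$ be the least integer $r$ with $Z(V)<(4/3)^r$. Let $g(x)$ be a label $y$ maximizing $Z(V_{x,y})$, and let

$$U=\{x:\min_y Z(V_{x,y})>\tfrac34Z(V)\}.$$

If $x\notin U$ and $h(x)\ne g(x)$, then $Z(V_{x,h(x)})\le\frac34Z(V)$, so the rank drops.

It remains to bound $P(U)$. A tuple $S$ shattered by either of $V_{x,+1}$ and $V_{x,-1}$ is shattered by $V$. If it is shattered by both, then $V$ shatters $(S,x)$. Hence

$$Z(V_{x,+1})+Z(V_{x,-1})\le Z(V)+B(x),\qquad B(x)=\sum_{j=0}^{d-1}\frac{\beta^j}{j!}P^j\big(S:V\text{ shatters }(S,x)\big).$$

Thus $B>Z(V)/2$ on $U$. On the other hand,

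$$\int B\,dP=\sum_{j=0}^{d-1}\frac{\beta^j}{j!}s_{j+1}(V)\le\frac d\beta Z(V).$$

Markov's inequality gives $P(U)\le2d/\beta=1/(4L^2)$. □

The following procedure is run on a task with target $h$. The distribution $P$ is always $\mathcal D$ conditioned on a known set of positive probability. A fresh draw from $P$ is obtained by scanning the pool up to the next point in that set.

**Procedure** $\mathrm{Sketch}(P,V)$

1. Take $g$ and $U$ from Lemma 1. Let $E=\{x\notin U:h(x)\ne g(x)\}$. Membership of a drawn point in $E$ is determined by requesting its label.
2. Draw $X\sim P$ and request its label. If $X\notin E$, set $G=0$. Otherwise, draw and label further points from $P$ until one lies in $E$, and let $G$ be the number of these further points.
3. For $i=1,\ldots,G$, let $F_i=\mathrm{Sketch}(P,V_{X,h(X)})$, using fresh draws.
4. If $P(U)>0$, then with probability $1/(2L)$ let $F_0=2L\cdot\mathrm{Sketch}(P(\cdot\mid U),\mathbb C)$. In all other cases let $F_0=0$.
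5. Return
$$F=\mathbb 1_{U^c}\Big(g+\sum_{i=1}^G(F_i-g)\Big)+\mathbb 1_UF_0.$$

In Step 5, the waiting time $G$ serves both as the importance weight and as the number of independent repetitions. As a result, cost and variance grow additively along the recursion in Step 3.

**Lemma 2.** *For every $h\in\mathbb C$, $\mathrm{Sketch}(\mathcal D,\mathbb C)$ halts almost surely and requests at most $4L$ labels in expectation. Its output satisfies, in $L^2(\mathcal D)$,*

$$\mathbb E\,F=h,\qquad \mathbb E\|F-h\|^2\le17L.$$

*Proof.* For the analysis only, define truncated procedures $\mathrm{Sketch}_n$. The procedure $\mathrm{Sketch}_0$ returns $h$ itself at no cost. For $n\ge1$, $\mathrm{Sketch}_n$ follows the steps above, calling $\mathrm{Sketch}_n$ in Step 3 and $\mathrm{Sketch}_{n-1}$ in Step 4.

We claim that, for all $P$ and all $V\ni h$ with $r_P(V)\le r$, the procedure $\mathrm{Sketch}_n(P,V)$ requests at most $4r$ labels in expectation, and its output satisfies

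$$\mathbb E\,F=h,\qquad \mathbb E\|F-h\|^2\le17r\qquad\text{in }L^2(P). \tag{2}$$

We use induction on $n$ and, for fixed $n$, on $r$. The case $n=0$ is trivial. Let $n\ge1$ and $p=P(E)$.

*Steps 2 and 3.* If $p=0$, these steps almost surely use one label and give $G=0$, and $g=h$ almost everywhere on $U^c$.

Suppose $p>0$. By Lemma 1, $r\ge2$ and the calls in Step 3 have rank at most $r-1$. Given $X\in E$, the variable $G$ is geometric with parameter $p$. Unconditionally, therefore,

$$\mathbb E\,G=p\cdot\frac1p=1,\qquad \mathbb E\,G^2=p\cdot\frac{2-p}{p^2}\le\frac2p.$$

The two steps use at most $1+\mathbb E[G]\,(1+4(r-1))=4r-2$ labels in expectation.

Put $\delta=\mathbb 1_{U^c}(h-g)$, so that $\|\delta\|^2=4p$, and put

$$W=\mathbb 1_{U^c}\sum_{i=1}^G(F_i-g)=G\delta+\mathbb 1_{U^c}\sum_{i=1}^G(F_i-h).$$

Given $X$ and $G$, the terms $F_i-h$ are independent and centered, with second moments at most $17(r-1)$. Hence $\mathbb E\,W=\delta$ and

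$$\mathbb E\|W\|^2\le4p\,\mathbb E\,G^2+17(r-1)\,\mathbb E\,G\le17r-9.$$

On $U^c$ we have $F-h=W-\delta$. So, whether or not $p>0$, the function $\mathbb 1_{U^c}(F-h)$ is centered with second moment at most $17r-9$, and the expected cost so far is at most $4r-2$.

*Step 4.* We may assume $P(U)>0$. Let $F'$ be the output of $\mathrm{Sketch}_{n-1}(P(\cdot\mid U),\mathbb C)$, to which the inductive hypothesis applies with $r=L$. This step uses at most $4L/(2L)=2$ labels in expectation, and $\mathbb E\,F_0=h$ almost everywhere on $U$. Moreover,

$$\mathbb E\|\mathbb 1_U(F_0-h)\|^2\le\mathbb E\|\mathbb 1_UF_0\|^2=2L\,P(U)\,\mathbb E\|F'\|^2_{L^2(P(\cdot\mid U))}\le\frac{1+17L}{2L}\le9.$$

Adding the two parts proves the claim.

*Removing the truncation.* The subcalls of a call are determined by its own draws, and not by any returned value. We may therefore generate the whole, possibly infinite, tree of calls of $\mathrm{Sketch}(\mathcal D,\mathbb C)$, with independent randomness at each node. The procedure $\mathrm{Sketch}_n$ executes exactly the nodes reached through fewer than $n$ uses of Step 4.

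By monotone convergence, the whole tree requests at most $4L$ labels in expectation. Every node requests a label, so the tree is almost surely finite. Thus the output $F^{(n)}$ of $\mathrm{Sketch}_n$ almost surely equals $F$ for all large $n$. Fatou's lemma and (2) give the variance bound. By (2), the variables $\|F^{(n)}-h\|$ are also uniformly integrable, so $\mathbb E\,F=\lim_n\mathbb E\,F^{(n)}=h$. □

*Proof (Theorem 1).* On the given task, compute independent functions $\bar F_1,\ldots,\bar F_k$, each the average of $17Lk$ independent runs of $\mathrm{Sketch}(\mathcal D,\mathbb C)$. By Lemma 2, this takes at most $68L^2k^2$ labels in expectation, and $\mathbb E\bar F_i=h$ and $\mathbb E\|\bar F_i\|^2\le1+1/k$. For $(x,y)\in\Omega_k$, let

$$Q(x,y)=\prod_{i=1}^k\frac{1+y_i\bar F_i(x_i)}2.$$

Independence gives $\mathbb E\,Q=q_h$. Summing over all $y\in\{-1,+1\}^k$ can only increase the norm, so

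$$\mathbb E\|Q\|_2^2\le\prod_{i=1}^k\frac{1+\mathbb E\|\bar F_i\|^2}{2}\le\Big(1+\frac1{2k}\Big)^k\le2.$$

On independent tasks the outputs are i.i.d. with mean $q_\pi$. Hence $\mathbb E\|\hat q_n-q_\pi\|_2^2\le2/n$. The Cauchy–Schwarz inequality and $\mu_k(\Omega_k)\le\Phi_k$ give the $L^1$ bound. □

## 4 Transfer Learning

Fix a finite $M\ge m$ and let $k=M+1$. The condition $M\ge m$ loses nothing, since $\mathrm{OPT}_M$ is nonincreasing in $M$.

The cost and the error of a learner $A$ of range $M$ are linear in $q_\pi$. For $(x,y)\in\Omega_k$, run $A$ on the pool $x_1,\ldots,x_M$ with labels $y_1,\ldots,y_M$. Let $u_A(x,y)\in[0,M]$ be its expected number of requests, and let $v_A(x,y)\in[0,1]$ be the probability that its output misclassifies $(x_k,y_k)$. Then

$$N_\pi(A)=\langle u_A,q_\pi\rangle,\qquad \mathrm{er}_\pi(A)=\langle v_A,q_\pi\rangle. \tag{3}$$

By separability, there is a countable list $\mathcal L$ of learners of range $M$ whose pairs $(u_A,v_A)$ are dense, in $\mathcal H_k\times\mathcal H_k$, among all such pairs. Define

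$$K=\Big(\frac{L^2M^4\Phi_{M+1}}{\varepsilon^2}\Big)^{1/3},\qquad \lambda=\frac{4M}\varepsilon,\qquad \Psi(A,q)=\langle u_A,q\rangle+\lambda\big(\langle v_A,q\rangle-\varepsilon\big)_+ .$$

**Algorithm 1** (inputs $T,\varepsilon,M$)

1. Let $n_0=KT^{2/3}/(LM)^2$. If $n_0<1$, run $A_0$ on every task and stop. Otherwise let $n=\lceil n_0\rceil$ and $\eta=\sqrt{2\Phi_k/n}$.
2. On each of the first $\min\{n,T\}$ tasks, run the procedure of Theorem 1, run $A_0$, and return the output of $A_0$.
3. If tasks remain, form $\hat q_n$. Let $\hat A$ be the first learner in $\mathcal L$ with $\Psi(\hat A,\hat q_n)\le\inf_{A\in\mathcal L}\Psi(A,\hat q_n)+\lambda\eta/2$.
4. On each remaining task, run $A_0$ with probability $\min\{1,12\eta/\varepsilon\}$, and run $\hat A$ otherwise.

**Theorem 2.** *Algorithm 1 is correct. For every $\mathcal D$, every prior $\pi$ and every $T$,*

$$\mathbb E[S_T]\le T\cdot\mathrm{OPT}_M(\varepsilon,\pi)+580\,K\,T^{2/3}.$$

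Letting $M$ grow slowly identifies the exact long-run cost of a task, with no restriction on the competing learner.

**Corollary 1.** *Every correct transfer algorithm has $\mathbb E[S_T]\ge T\cdot\mathrm{OPT}(\varepsilon,\pi)$. Algorithm 1 with $M=\max\{m,\lceil\ln T\rceil\}$ satisfies, for every prior,*

$$\lim_{T\to\infty}\frac{\mathbb E[S_T]}T=\mathrm{OPT}(\varepsilon,\pi).$$

*The convergence is uniform over any family of priors that is totally bounded in total variation.*

Every correct prior-dependent algorithm in the sense of [YHC13] has sample complexity at least $\mathrm{OPT}(\varepsilon,\pi)$ at accuracy $\varepsilon/4$. So Corollary 1 implies the bound in their transfer theorem. Their Theorem 4 gives $\mathrm{OPT}(\varepsilon,\pi)=o(1/\varepsilon)$ for every VC class, data distribution and prior. Their $o(1/\varepsilon)$ guarantee for self-verifying active transfer learning therefore also holds without any assumption on the prior.

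### 4.1 Proofs of Theorem 2 and Corollary 1

We first show that a small excess in error can be repaired at a proportional cost.

**Lemma 3.** *Suppose $\mathrm{er}_\pi(A)\le\varepsilon+z$ with $z\ge0$. The learner that runs $A_0$ with probability $\alpha=\min\{1,2z/\varepsilon\}$, and $A$ otherwise, has error at most $\varepsilon$ and expected cost at most $N_\pi(A)+2mz/\varepsilon$. In particular, if $A$ has range $M\in[m,\infty]$, then*

$$\mathrm{OPT}_M(\varepsilon,\pi)\le N_\pi(A)+\frac{2m}\varepsilon\big(\mathrm{er}_\pi(A)-\varepsilon\big)_+.$$

*Proof.* The cost is at most $N_\pi(A)+\alpha m$. If $\alpha=1$, the error is at most $\varepsilon/2$. Otherwise it is at most $(1-\alpha)(\varepsilon+z)+\alpha\varepsilon/2\le\varepsilon+z-\alpha\varepsilon/2=\varepsilon$. □

*Proof (Theorem 2).* The definitions of $K$ and $n_0$ give

$$n_0^{3/2}=\frac{T\sqrt{\Phi_k}}{L^2M\varepsilon}. \tag{4}$$

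If $n_0<1$, the algorithm is correct and $T\le L^2M$. It then uses at most $TM\le(L^2M^4)^{1/3}T^{2/3}\le KT^{2/3}$ labels. Assume from now on that $n_0\ge1$, so that $n_0\le n\le2n_0$.

The outputs in Step 2 have expected error at most $\varepsilon/2$. The expected number of labels used in that step is at most

$$n(m+68L^2k^2)\le2n_0\cdot273L^2M^2=546KT^{2/3}. \tag{5}$$

Suppose tasks remain. Let $\xi=\|\hat q_n-q_\pi\|_1$, so that $\mathbb E\xi\le\eta$ by Theorem 1. Abbreviate $\mathrm{OPT}_M=\mathrm{OPT}_M(\varepsilon,\pi)$. For every learner $A$ of range $M$,

$$|\Psi(A,\hat q_n)-\Psi(A,q_\pi)|\le(M+\lambda)\xi\le\tfrac54\lambda\xi.$$

By (3) and the density of $\mathcal L$, we have $\inf_{A\in\mathcal L}\Psi(A,q_\pi)\le\mathrm{OPT}_M$. The choice of $\hat A$ thus gives

$$\mathbb E\,\Psi(\hat A,q_\pi)\le\mathrm{OPT}_M+\tfrac52\lambda\eta+\tfrac12\lambda\eta=\mathrm{OPT}_M+3\lambda\eta. \tag{6}$$

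Since $2m/\varepsilon\le\lambda/2$, Lemma 3 gives

$$\Psi(\hat A,q_\pi)\ge\mathrm{OPT}_M+\tfrac\lambda2\big(\mathrm{er}_\pi(\hat A)-\varepsilon\big)_+.$$

Also $\Psi(\hat A,q_\pi)\ge N_\pi(\hat A)$. Combining these two inequalities with (6),

$$\mathbb E\,\mathrm{er}_\pi(\hat A)\le\varepsilon+6\eta,\qquad \mathbb E\,N_\pi(\hat A)\le\mathrm{OPT}_M+12M\eta/\varepsilon.$$

Each task in Step 4 is independent of $\hat A$, so the choice of $\hat A$ can be regarded as internal randomness of a learner for that task. Lemma 3 with $z=6\eta$ shows that the expected error on the task is at most $\varepsilon$, which proves correctness. It also bounds the expected cost of the task by $\mathrm{OPT}_M+24M\eta/\varepsilon$. By (4), the total excess in Step 4 is at most

$$\frac{24\sqrt2\,TM}{\varepsilon}\sqrt{\frac{\Phi_k}{n_0}}=24\sqrt2\,n_0L^2M^2\le34KT^{2/3}.$$

Adding (5) completes the proof. □

*Proof (Corollary 1).* On task $t$, a correct transfer algorithm acts as a learner whose internal randomness includes the earlier tasks. This learner has error at most $\varepsilon$, so its expected cost is at least $\mathrm{OPT}(\varepsilon,\pi)$. This proves the first claim.

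For the stated choice of $M$, the constant $K$ is polylogarithmic in $T$. By Theorem 2, it remains to prove that $\mathrm{OPT}_M\to\mathrm{OPT}$ as $M\to\infty$, pointwise and uniformly on totally bounded families.

Let $A$ have $\mathrm{er}_\pi(A)\le\varepsilon$ and $N_\pi(A)<\infty$. Construct a learner of range $M$ that simulates $A$, replacing $X_{M+1},X_{M+2},\ldots$ by its own draws from $\mathcal D$. It stops with an arbitrary output if $A$ asks for an index above $M$. Since $A$ almost surely makes finitely many requests, this event has probability $\delta_M\to0$. The simulation has cost at most $N_\pi(A)$ and error at most $\varepsilon+\delta_M$. Lemma 3 gives $\limsup_M\mathrm{OPT}_M\le N_\pi(A)$, and pointwise convergence follows.

For uniformity, let $M\in[m,\infty]$, and let $\pi,\pi'$ be within $\delta\in(0,1]$ in total variation. Take any $A$ of range $M$ with $\mathrm{er}_\pi(A)\le\varepsilon$ and $N_\pi(A)\le m$. Such learners suffice in the infimum, because $A_0$ is one of them. Stop $A$ if it attempts more than $s=\lceil\delta^{-1/2}\rceil$ requests. By Markov's inequality, the resulting learner has error at most $\varepsilon+m/s+\delta$ under $\pi'$. Its cost under $\pi'$ is at most $N_\pi(A)+s\delta$. Lemma 3 gives

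$$\mathrm{OPT}_M(\varepsilon,\pi')\le\mathrm{OPT}_M(\varepsilon,\pi)+O\big(m^2\sqrt\delta/\varepsilon\big),$$

with a constant independent of $M$. These functions of the prior are therefore uniformly equicontinuous, and their pointwise convergence is uniform on totally bounded sets. □

### 4.2 Optimality of the Rate

The order $T^{2/3}$ cannot be improved, even if the algorithm is told that the prior is one of two given distributions.

**Theorem 3.** *Suppose $|\mathbb C|\ge3$ and $\varepsilon\le1/4$. There is a distribution $\mathcal D$ such that, for every $T$, there are priors $\pi_{+},\pi_{-}$ with the following properties. Both have $\mathrm{OPT}_M(\varepsilon,\pi_\pm)=0$ for all $M$. Every transfer algorithm that meets the error requirement under both has $\mathbb E[S_T]\ge T^{2/3}/8$ under one of them.*

Together, Theorems 2 and 3 show that for every such VC class, every $\varepsilon\le1/4$ and every finite $M\ge m$,

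$$\sup_{\mathcal D}\ \inf_{\text{correct algorithms}}\ \sup_\pi\Big(\mathbb E[S_T]-T\cdot\mathrm{OPT}_M(\varepsilon,\pi)\Big)=\Theta(T^{2/3}).$$

*Proof.* Take three distinct concepts. Choose a point $x_1$ separating one from the other two, and a point $x_2$ separating those two. After renaming the concepts and the labels at each point, the concepts $h_0,h_1,h_2$ label $(x_1,x_2)$ by $(-,-)$, $(+,-)$, $(+,+)$.

Let $\mathcal D(x_2)=2\varepsilon$ and $\mathcal D(x_1)=1-2\varepsilon$. Put $\Delta=T^{-1/3}/4$ and $a=2\varepsilon\Delta/(1-2\varepsilon)\le\Delta$. For $\sigma=\pm1$, let

$$\pi_\sigma(h_0)=a,\qquad\pi_\sigma(h_1)=\tfrac12-\sigma\Delta-a,\qquad\pi_\sigma(h_2)=\tfrac12+\sigma\Delta.$$

Under $\pi_\sigma$, the fixed classifier $(+,\sigma)$ has expected error $(1-2\varepsilon)a+2\varepsilon(\frac12-\Delta)=\varepsilon$. Hence $\mathrm{OPT}_M=0$. Every fixed classifier $f$ has expected error at least $\varepsilon+4\varepsilon\Delta\,\mathbb 1[f(x_2)\ne\sigma]$.

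Let $P_\sigma$ be the law of the record consisting of all pools, the algorithm's internal randomness, and the targets of those tasks in which it requests a label. This record determines the run. Let $p_{\sigma t}$ be the probability of at least one request in task $t$. The decision to make no request, and the output in that case, are independent of $h_t^*$. The error requirement therefore gives

$$\varepsilon\ge(1-p_{\sigma t})\varepsilon+4\varepsilon\Delta\big(P_\sigma(\hat h_t(x_2)\ne\sigma)-p_{\sigma t}\big).$$

Since $4\Delta\le1$, it follows that $p_{\sigma t}\ge2\Delta P_\sigma(\hat h_t(x_2)\ne\sigma)$. Let $B$ be the larger of the two values of $\mathbb E[S_T]$. Summing over $\sigma$ and $t$,

$$B\ge\Delta T\big(1-\mathrm{TV}(P_+,P_-)\big). \tag{7}$$

Now $\mathrm{KL}(\pi_+\|\pi_-)\le\chi^2(\pi_+\|\pi_-)\le4\Delta^2(2+4)=24\Delta^2$. By the chain rule,

$$\mathrm{KL}(P_+\|P_-)=\sum_tp_{+t}\,\mathrm{KL}(\pi_+\|\pi_-)\le24\Delta^2B.$$

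If $B<T^{2/3}/8$, this is at most $3/16$, and Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/2$. Then (7) gives $B\ge T^{2/3}/8$, a contradiction. □

### 4.3 Inherent Dependence on the Range

The constant $K$ contains a factor of order $M^{d/3}$. We first show that this factor is necessary.

**Proposition 1.** *Let $d\ge2$, and let $b\ge2$ be a power of two with $b\ge32d\log_2b$. Put $\varepsilon=1/(16b)$ and $M=\lceil32db\ln(db)\rceil$. There are a class of VC dimension $d$ and a distribution $\mathcal D$ such that, for every $T\le b^{d-1}/2$ and every correct algorithm, some prior has*

$$\mathbb E[S_T]-T\cdot\mathrm{OPT}_M(\varepsilon,\pi)\ge bT/32.$$

*Proof.* Let $\mathcal X$ consist of $d$ copies of $[b]=\{1,\ldots,b\}$. The last copy has mass $1/2$, spread uniformly, and the remaining mass is uniform on the other copies. For $w\in[b]^{d-1}$ and $j\in[b]$, let $h_{w,j}$ be positive on $\{1,\ldots,w_i\}$ in copy $i<d$, positive at $j$ in the last copy, and negative elsewhere. This is a product of $d$ classes of VC dimension one, so it has VC dimension $d$.

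For $\theta:[b]^{d-1}\to[b]$, let $\pi_\theta$ be the law of $h_{w,\theta(w)}$ for uniform $w$. A pool of size $M$ contains every point of the first $d-1$ copies, except with probability at most $db\,e^{-M/(2db)}\le\varepsilon$. Binary search then finds $w$, so

$$\mathrm{OPT}_M(\varepsilon,\pi_\theta)\le d\log_2b\le b/32.$$

Now draw $\theta$ uniformly and fix $t\le T$. With probability at least $1/2$, the value of $w$ in task $t$ has not occurred before. Condition on such a new $w$, the earlier tasks, the pool, and the internal randomness. Then $j$ is uniform, and the run depends only on $j$. Consider the run in which every request in the last copy is answered negatively. There are two cases.

- It requests at least $b/2$ distinct points of that copy. Then at least $b/2$ values of $j$ lead to at least $b/2$ requests, so the conditional expected cost is at least $b/4$.
- It requests fewer. Then more than $b/2$ values of $j$ lead to the same output. The corresponding targets are at pairwise distance $1/b$, so their average distance from this output is at least $1/(2b)$. The conditional expected error is at least $1/(4b)=4\varepsilon$.

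By correctness, the event that $w$ is new and the second case holds has probability at most $1/4$. So the event that $w$ is new and the first case holds has probability at least $1/4$. Each task thus costs at least $b/16$ on average over $\theta$, and some $\theta$ has $\mathbb E[S_T]\ge bT/16$. □

Fix $d$, let $b\to\infty$, and take $T=b^{d-1}/2$. Any bound $K'T^{2/3}$ valid for all $T$ must then have $K'\ge M^{(d+2)/3-o(1)}$. For the same parameters, $K\le M^{(d+6)/3+o(1)}$.

For $M=\infty$, the convergence in Corollary 1 need not be uniform over all priors.

**Proposition 2.** *There are a class of VC dimension $2$ and a distribution $\mathcal D$ such that, for all $\varepsilon\le1/224$ and all $T$, every correct algorithm has*

$$\sup_\pi\big(\mathbb E[S_T]-T\cdot\mathrm{OPT}(\varepsilon,\pi)\big)\ge T/8.$$

*Proof.* Let $\mathcal X=\{a,a'\}\cup\mathbb N$, with $\mathcal D(a)=\mathcal D(a')=1/4$ and $\mathcal D(z)=2^{-z-1}$ for $z\in\mathbb N$. Let $\mathbb C$ consist of the sets of size at most two. Let $\pi_z$ give probabilities $\frac12,\frac14,\frac14$ to $\emptyset,\{a,z\},\{a',z\}$. Let $\pi_\infty$ give the same probabilities to $\emptyset,\{a\},\{a'\}$.

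Under $\pi_z$, the target is identified by requesting the label of $z$ and, if it is positive, the label of $a$. Hence $\mathrm{OPT}(\varepsilon,\pi_z)\le3/2$.

Under $\pi_\infty$, fix a learner's pool and internal randomness. If two targets lead to the same output, the conditional expected error is at least $1/16$. Otherwise the run on $\emptyset$ requests both $a$ and $a'$. One of the other two runs then also requests both, and the third makes at least one request, so the conditional expected cost is at least $7/4$. Therefore

$$\mathrm{OPT}(\varepsilon,\pi_\infty)\ge\tfrac74(1-16\varepsilon)\ge\tfrac{13}8.$$

Couple the runs of the transfer algorithm under $\pi_z$ and $\pi_\infty$ by adding $z$ to each nonempty target. The runs coincide unless the one under $\pi_\infty$ requests $z$. That run almost surely makes finitely many requests, so they coincide for all large $z$. By Fatou's lemma and Corollary 1,

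$$\liminf_{z\to\infty}\mathbb E_{\pi_z}[S_T]\ge\mathbb E_{\pi_\infty}[S_T]\ge13T/8.$$

Subtracting $3T/2$ proves the claim. □

## 5 Application to Arbitrary Sequences of Targets

The estimate in Theorem 1 is unbiased for each individual target, so it remains useful when there is no prior. In the spirit of compound decision theory [Rob51], we can compete with the best single learner chosen with knowledge of the whole sequence of targets. In this section, error is charged at a price $\kappa>0$ rather than constrained on each task. Write $N_h$ and $\mathrm{er}_h$ for cost and error under the point mass at $h$.

**Theorem 4.** *For all $M,T\in\mathbb N$ and $\kappa>0$, there is a transfer algorithm such that, for every sequence $h_1,\ldots,h_T\in\mathbb C$,*

$$\mathbb E\Big[S_T+\kappa\sum_{t=1}^T\rho(\hat h_t,h_t)\Big]\le\inf_{A\text{ of range }M}\sum_{t=1}^T\big(N_{h_t}(A)+\kappa\,\mathrm{er}_{h_t}(A)\big)+K_1T^{2/3},$$

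*where $K_1=1+68L^2(M+1)^2+(M+\kappa)\sqrt{2\Phi_{M+1}}$.*

*Proof.* Let $k=M+1$, and let $\mathcal W$ be the closure in $\mathcal H_k$ of $\{u_A+\kappa v_A:A\text{ has range }M\}$. It is convex because learners can be mixed, and its diameter is at most $D=(M+\kappa)\sqrt{\Phi_k}$. We apply online gradient descent [Zin03] on $\mathcal W$.

Put $p=T^{-1/3}$ and $s=D\sqrt{p/(2T)}$, and choose any $w_1\in\mathcal W$. On task $t$, run the first learner $A\in\mathcal L$ with $\|u_A+\kappa v_A-w_t\|_2\le1/T$, and use its output. Independently, with probability $p$, also compute the estimate $Q_t$ of Theorem 1 and set $G_t=Q_t/p$. Otherwise set $G_t=0$. Let $w_{t+1}$ be the projection of $w_t-sG_t$ onto $\mathcal W$.

Given the earlier tasks, $G_t$ has mean $q_{h_t}$ and second moment at most $2/p$. For $w\in\mathcal W$, projection gives

$$\|w_{t+1}-w\|_2^2\le\|w_t-w\|_2^2-2s\langle w_t-w,G_t\rangle+s^2\|G_t\|_2^2.$$

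Summing and taking expectations,

$$\mathbb E\sum_{t=1}^T\langle w_t-w,q_{h_t}\rangle\le\frac{D^2}{2s}+\frac{sT}p=\sqrt2\,D\,T^{2/3}.$$

By (3) and $\|q_{h_t}\|_2=1$, the learner run on task $t$ has conditional expected penalized cost at most $\langle w_t,q_{h_t}\rangle+1/T$. Computing the estimates adds at most $68L^2k^2pT$ expected labels. Taking $w=u_A+\kappa v_A$ for an arbitrary $A$ of range $M$ completes the proof. □

## 6 Conclusions

For every VC class with at least three concepts, the minimax cost of not knowing the prior is $\Theta(T^{2/3})$ labels over $T$ tasks, measured against the best prior-dependent learner of a given finite range. Against unrestricted learners, the optimal long-run average is attained for every prior. Total boundedness is not needed for this limit, although it makes the convergence uniform, which can otherwise fail.

Two quantitative questions remain. In the regime of Proposition 1, our upper and lower bounds on the constant differ by a factor $M^{4/3+o(1)}$. We also do not know whether the product of expected cost and variance in Lemma 2 can be reduced from $O(d^2\log^2(2d))$ to $O(d)$.
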